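# Softmax Training of Query Encoders Can Be Hard on Every Frozen Index of Sublinear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A query encoder can be trained against a frozen index of $n$ documents in $\mathbb R^d$ by following gradients of the full-corpus softmax (InfoNCE) loss. We ask how large $d$ must be for this to be efficient. In our model the learner may use any architecture, and reading $T$ gradient coordinates to tolerance $\tau$ costs $T/\tau^2$. Queries are Gaussian in $\mathbb R^P$, and tasks are *planar*: some linear bi-encoder of dimension two solves them exactly.

For **every** index of distinct unit vectors with $d\le n/8$, we construct planar tasks on which a small ReLU encoder for that index has perfect recall, yet reaching recall $3/n$ costs $2^{\Omega(\min\{P,\,n/d\})}/n^2$. When $n$ is polynomial in $P$, some index of dimension $d$ permits polynomial cost on all planar tasks if and only if $d=\Omega(n)$. The optimal cost is then $P^{\Theta(n/d)}$ for $1\ll n/d\le P^{0.99}$.

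The same loss is efficient under late interaction. If the index vectors are inverse-polynomially separated, gradient descent learns the hard tasks in polynomial time using one extra vector shared by all documents and $n$ vectors per query. The lower bound rests on a new Tverberg-type theorem about arranging arbitrary vectors around a circle.

## 1 Introduction

Re-embedding a corpus is expensive, so dense retrievers are often adapted by fixing the document vectors and training only the query encoder. The index then has two jobs:

- at **retrieval time**, it determines which sets of documents a query vector can return;
- at **training time**, it is the channel through which the encoder is told which document was correct.

Theory on embedding dimension has concentrated on the first job. Wikum, Mishra, Saberi and Wagner (2026) found that it is seldom the obstacle. Their indices support almost perfect recall, while their trained encoders fall far short. On LIMIT, a fine-tuned single-vector model reaches test recall $0.068$, and a multi-vector model reaches $0.998$.

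They also proved that one parity-based task, on one specially built index, is hard in the statistical query (SQ) model. That task is hard for every retrieval architecture. This leaves open whether any computational barrier is specific to single-vector query encoding, and whether the dimension of the index matters for it.

We answer both questions for training with the full-corpus softmax loss, under Gaussian queries and approximate gradients. The gradient of this loss is affine in the vector of the gold document. The encoder therefore receives only $d$ linear measurements of a label that takes $n$ values.

Our first contribution is a lower bound for every index (Theorem 3.3). The hard tasks are noiseless, a two-dimensional linear bi-encoder solves them, and a small network solves them on the given index. Even so, the cost of tripling the recall of a random guess is exponential in $\min\{P,n/d\}$, up to a factor $n^2$. The main step is Theorem 3.1. Given any $2dm+r$ vectors in $\mathbb R^d$, it places some of them on arcs of a circle, each covering at most a $1/r$ fraction, so that the first $m$ Fourier coefficients vanish.

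Our second contribution is a pair of algorithms that locate the barrier. For polynomial-size corpora, an explicit index lets softmax gradients learn every planar task at cost $P^{O(n/d)}$ (Theorem 4.1 and Corollary 4.2). Thus dimension $2$ suffices to *represent* these tasks, whereas a frozen index needs dimension $\Theta(n)$ for softmax training to *learn* them all. With late interaction on the same well-separated index plus one shared vector, projected gradient descent learns the hard tasks in polynomial time (Theorem 4.3).

Our class of learners is narrower than that of Wikum et al. Some restriction is necessary for a separation of this kind, because an unrestricted learner can convert any rule $R$ that finds the gold document into the query encoder $q\mapsto x_{R(q)}$.

### 1.1 Related work

**Dimension in vector retrieval.** Weller et al. (2026) and Bangachev et al. (2026) study the dimension needed to realize given answer sets. Jayaram (2026) and Agarwal et al. (2026) separate multi-vector from single-vector models in expressive power. In our separation both models express the task exactly, and they differ in whether training finds it.

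**Gradient bottlenecks.** Godey and Artzi (2026) show that a low-rank softmax layer discards most of the logit gradient, and argue that this harms optimization. Murugan (2026) questions whether harm follows, and notes that the discarded part still trains the output layer. Neither work proves a lower bound on the cost of learning. We prove one, in the worst case, when that layer is frozen.

**Restricted SQ lower bounds.** Our model specializes the loss-dependent gradient queries of Joshi, Misiakiewicz and Srebro (2024). Gaps between correlational and general SQ learners are known for scalar labels (Damian et al., 2024). Hiding a function with vanishing Gaussian moments in a random plane is a standard method (Diakonikolas et al., 2020), and Lemma 3.5 follows it.

The closest construction is due to Diakonikolas et al. (2025). They divide a plane into class sectors and design label noise that cancels low moments. Our main theorem has no noise to design, and the document vectors are arbitrary and given. The cancellation must come from the order and widths of the sectors.

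**Tverberg-type theorems.** Živaljević and Vrećica (1992) introduced chessboard complexes to this subject. Simon (2015) used equivariant topology to annihilate Fourier coefficients over finite groups. We combine these ideas to obtain step functions on the circle that use each vector on at most one short arc.

## 2 Preliminaries

**Single-vector retrieval.** An *index* consists of distinct unit vectors $x_1,\dots,x_n\in\mathbb R^d$, with $2\le d\le n$. Its *separation* is $\gamma=\min\{1,\min_{i\ne j}\|x_i-x_j\|\}$. Queries are drawn from $N(0,I_P)$, where $P\ge4$ is even. Each query $q$ has one gold document $p(q)$; Section 3.3 treats larger gold sets.

A retrieval rule $R$ returns $K$ documents, with $K=1$ unless stated otherwise. Its recall is $\Pr[p(q)\in R(q)]$. A query encoder $E$ returns the documents with the largest scores $\langle E(q),x_i\rangle$. The encoder $E(q)=x_{p(q)}$ has recall one, so geometric capacity is always perfect.

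**Planar tasks.** A task is *planar* if there are $W\in\mathbb R^{2\times P}$ and $z_1,\dots,z_n\in\mathbb R^2$ such that
$$p(q)=\arg\max_i\,\langle z_i,Wq\rangle,$$
with an almost surely unique maximizer.

**The learning model.** Absorbing the temperature into $E$, the full-corpus softmax loss on a training pair $(q,p)$ is
$$\log\sum_{i=1}^n e^{\langle E(q),x_i\rangle}-\langle E(q),x_p\rangle. \tag{1}$$
Only the last term involves $p$. Hence, for any architecture, the loss and all its derivatives in the encoder's parameters are affine in $x_p$. This suggests the following restriction of the SQ model of Kearns (1998).

**Definition 2.1.** A *softmax query* is a function
$$\varphi(q,i)=a(q)+\langle u(q),x_i\rangle\qquad\text{with}\qquad \mathbb E_q\max_i\varphi(q,i)^2\le1.$$
A *softmax learner* is a randomized algorithm that knows the index and the query distribution, and adaptively asks $T$ softmax queries. An oracle answers each with any number within $\tau$ of $\mathbb E\,\varphi(q,p)$. The learner's *cost* is $T/\tau^2$.

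After rescaling, this covers first- and second-order methods that access (1) through approximate population derivatives. It also covers the full-corpus sigmoid loss, and squared or cosine regression onto $x_p$.

Conversely, for $E=\beta u$, the derivative of (1) at $\beta=0$ is $\langle u(q),\frac1n\sum_ix_i-x_p\rangle$. So every softmax query is a gradient of (1), up to sign and a term that does not depend on the task.

## 3 Computational Barriers on Every Index

We hide a plane in query space and let the angle of the query in that plane determine the gold document. We then arrange the documents so that the gold vector is uncorrelated with every low-degree polynomial of the query. Proofs not given here are in Appendix B.

### 3.1 Retrieval construction

**Layouts.** A *layout* partitions the circle $\mathbb R/2\pi\mathbb Z$ into arcs labeled by distinct documents. Some documents may be unused. The *mass* of an arc is its fraction of the circle.

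For a function $f$ on the circle, write $\hat f(j)=\mathbb E_\theta[f(\theta)e^{\mathrm ij\theta}]$, with $\theta$ uniform. Call $f$ *$m$-flat* if $\hat f(j)=0$ for $1\le|j|\le m$. A layout is $m$-flat if the step function equal to $x_i$ on the arc of document $i$ is $m$-flat.

**Intents.** Identify $\mathbb R^P$ with $\mathbb C^{P/2}$. Borrowing a term from Wikum et al., we call the hidden parameter an *intent*. Here it is a unit vector $w\in\mathbb C^{P/2}$. Put $\zeta_w=w^*q$ and $\theta_w=\arg\zeta_w$. In real coordinates, $\zeta_w=Wq$ for a $2\times P$ matrix $W$ with orthonormal rows. Given a layout and an intent, the gold document is the one whose arc contains $\theta_w$.

**Theorem 3.1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, and let $m,r\ge1$ be integers with $n\ge2dm+r$. Then there is an $m$-flat layout in which every arc has mass at most $1/r$.*

The coefficient of $dm$ is optimal (Appendix B.1). The proof uses two published results. The *chessboard complex* $\Delta_{a,b}$ has the squares of an $a\times b$ board as vertices. Its faces are the sets of squares with no two in one row or column.

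- (Björner et al., 1994.) If $b\ge2a-1$, then $\Delta_{a,b}$ is $(a-2)$-connected.
- (Dold, 1983; see Matoušek, 2003, Section 6.2.) Let a nontrivial finite group act freely on a $c$-connected simplicial complex, and freely and linearly on a sphere of dimension at most $c$. Then there is no continuous equivariant map from the complex to the sphere.

*Proof of Theorem 3.1.* Fix a prime $L\ge2n$. Index the rows of $\Delta_{n,L}$ by documents and its columns by $\mathbb Z_L$. A point $y$ of this complex is a probability vector supported on a face. The group $\mathbb Z_L$ acts by shifting columns. The action is free, since a face fixed by a nontrivial shift would contain a whole row.

*Step 1: removing heavy weights.* Let $Y_j$ be the subcomplex of the barycentric subdivision spanned by the barycenters of faces with at least $j$ vertices. It is invariant under $\mathbb Z_L$. Every point of $Y_r$ is an average of such barycenters, so all its weights are at most $1/r$.

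We bound the connectivity of $Y_r$ by the usual rank-selection argument. The complex $Y_j$ arises from $Y_{j+1}$ by attaching one cone for each face with exactly $j$ vertices. The base of the cone is the subdivided link of that face. This link is a copy of $\Delta_{n-j,L-j}$, so it is $(n-j-2)$-connected.

Coning off a $c$-connected subcomplex does not change homotopy groups in degrees up to $c$. For $j\le r-1$ we have $n-j-2\ge n-r-1$, and $Y_1$ is $(n-2)$-connected. Hence $Y_r$ is $(n-r-1)$-connected, and in particular $(2dm-1)$-connected.

*Step 2: turning points into layouts.* For $y\in Y_r$, let $y_a$ be the weight in column $a$, extended periodically to $a\in\mathbb Z$. Define real numbers $t_a$ by
$$t_{a+1}-t_a=y_a,\qquad \sum_{a=0}^{L-1}\Bigl(t_a-\frac aL\Bigr)=0. \tag{2}$$
When $y_a>0$, give the arc $[2\pi t_a,2\pi t_{a+1})$ to the document $i(a)$ that occupies column $a$. No row is used twice, so this is a layout, and its masses are at most $1/r$. Its step function satisfies
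$$\hat f_y(j)=\sum_{0\le a<L:\;y_a>0}x_{i(a)}\int_{t_a}^{t_{a+1}}e^{2\pi\mathrm ijt}\,dt .$$
This expression is continuous on each closed face, and hence on $Y_r$.

*Step 3: symmetry.* The sequence $t_a-a/L$ has period $L$. Replacing $y_a$ by $y_{a-1}$ in (2) therefore replaces $t_a$ by $t_{a-1}+1/L$. In other words, shifting the columns rotates the layout by $2\pi/L$, which multiplies $\hat f_y(j)$ by $e^{2\pi\mathrm ij/L}$. So the map
$$\Phi(y)=\bigl(\hat f_y(1),\dots,\hat f_y(m)\bigr)\in\mathbb C^{dm}$$
is equivariant. Because $L$ is prime and $m<L$, the action on the unit sphere $S^{2dm-1}$ is free.

If $\Phi$ had no zero, then $\Phi/\|\Phi\|$ would contradict Dold's theorem. At a zero of $\Phi$ the negative frequencies vanish too, since $f_y$ is real. ∎

### 3.2 Perfect geometric realizability

**Lemma 3.2.** *Consider a layout with masses at most $1/3$ and any intent. The resulting task is planar, with $\|z_i\|\le2$. On the given index, a ReLU network with two hidden layers of at most $2n$ units each achieves recall one.*

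*Proof.* Suppose the arc of document $i$ has midpoint $\theta_i$ and half-width $\alpha_i\le\pi/3$. Set $z_i=(\cos\theta_i,\sin\theta_i)/\cos\alpha_i$, and set $z_i=0$ for unused documents. A unit vector at angle $\theta$ gives a used document the score $\cos(\theta-\theta_i)/\cos\alpha_i$. This exceeds $1$ exactly in the interior of its arc, so the task is planar.

The open cone over this arc is an intersection of two half-planes $\{\ell_i>0\}$ and $\{\ell_i'>0\}$. Let $\sigma$ be the ReLU, and put $A_i=\sigma(\ell_i(Wq))$ and $A_i'=\sigma(\ell_i'(Wq))$. Then $\sigma(A_i)-\sigma(A_i-A_i')=\min\{A_i,A_i'\}$ is positive on the cone and zero elsewhere. Thus $E(q)=\sum_i\min\{A_i,A_i'\}\,x_i$ is almost surely a positive multiple of $x_{p(q)}$. ∎

### 3.3 Hardness of softmax training

For an integer $s\ge1$, define
$$B_s=\binom{P/2+s-1}{s}\;\ge\;\max\Bigl\{2^{\min\{s,\,P/2-1\}},\ \Bigl(\frac P{2s}\Bigr)^s\Bigr\}.$$

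**Theorem 3.3.** *Take any index and any integer $s$ with $1\le s<n/(4d)$. There is a layout with masses at most $1/3$ for which the following holds. For every softmax learner, even one that knows the layout, there are an intent and a valid oracle under which its expected recall with $K$ returned documents is at most*
$$\frac K{n-4ds}+\frac{d\,T}{\tau^2B_s}. \tag{3}$$

Lemma 3.2 applies to all of these tasks. If $d\le n/8$, taking $s=\lfloor n/(8d)\rfloor$ shows that recall $3/n$ costs at least $B_s/n^2=2^{\Omega(\min\{P,n/d\})}/n^2$.

The bound is also meaningful at practical sizes. For $n=200{,}000$, $d=P=768$ and $s=32$, the first term of (3) is below $2K/n$, and $B_s>2^{150}$.

We deduce the theorem from a lemma that also permits noisy labels.

**Lemma 3.4.** *Fix a layout with masses at most $1/r$. Suppose the training label $p$ is drawn from a fixed conditional law given $\theta_w$, and that $\theta\mapsto\mathbb E[x_p\mid\theta_w=\theta]$ is $(2s-1)$-flat. Then there are valid oracles under which every softmax learner has expected recall at most $K/r+dT/(\tau^2B_s)$, on average over a uniform intent.*

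*Proof of Theorem 3.3.* Apply Theorem 3.1 with $m=2s-1$ and $r=n-4ds+2d\ge3$. Apply Lemma 3.4 with noiseless labels, and choose an intent on which the learner does no better than its average. ∎

To prove Lemma 3.4, we show that a fixed softmax query rarely detects the intent. The *null distribution* draws the query and the label independently from their marginals, and does not depend on $w$. Let $\Delta_w(\varphi)$ be the mean of $\varphi$ under intent $w$ minus its null mean.

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4, every softmax query satisfies $\mathbb E_w\,\Delta_w(\varphi)^2\le d/B_s$.*

The proof is in Appendix B.2.

*Proof of Lemma 3.4.* Let the oracle return the null mean when $|\Delta_w(\varphi)|\le\tau$, and the true mean otherwise. Fix the learner's random seed and run it on null answers. This produces queries $\varphi_1,\dots,\varphi_T$ and a rule $R_0$, none of which depends on $w$.

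By Lemma 3.5, Markov's inequality and a union bound, the probability over $w$ that some $|\Delta_w(\varphi_t)|$ exceeds $\tau$ is at most $dT/(\tau^2B_s)$. For all other intents the learner outputs $R_0$.

For each fixed $q\ne0$, the angle $\theta_w$ is uniform when $w$ is uniform. Each document in $R_0(q)$ is therefore gold with probability at most $1/r$. So $R_0$ has average recall at most $K/r$. Adding the two terms and averaging over the seed completes the proof. ∎

**Random errors.** The oracle need not be adversarial. Suppose each answer carries independent $N(0,\tau^2)$ noise. By the chain rule and Lemma 3.5, the KL divergence of the null transcript from the true one averages at most $dT/(2\tau^2B_s)$. Pinsker's inequality then gives (3) with the second term replaced by its square root.

**Larger gold sets.** Let $k$ divide $n$, and split the corpus into groups of size $k$ that serve as gold sets. The loss (1), averaged over the $k$ positives, is affine in the centroid of the group. The hardness proof does not need unit or distinct vectors, so it applies to the $n/k$ centroids. For $s<n/(4kd)$ it gives (3) with first term $K/(n-4kds)$. The ReLU encoder of Lemma 3.2 exists whenever each group is a top-$k$ set of the index.

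### 3.4 Random layouts

Theorem 3.3 selects the layout after seeing the index. If a small fraction of training labels may be wrong, most layouts become hard.

**Theorem 3.6.** *Take any index, any $\eta\in(0,1)$, and any integer $s$ with $1\le s\le\frac{\eta}{40}\sqrt{(n-1)/d}$. Place the documents on $n$ equal arcs in uniformly random order. With probability at least $0.9$, there is a law for the training label given $\theta_w$ such that:*

1. *at every query, the label is the gold document with probability at least $1-\eta$;*
2. *every softmax learner has expected recall at most $K/n+dT/(\tau^2B_s)$ for some intent and valid oracle.*

The proof is in Appendix B.3. The noise law depends on the index and the layout.

## 4 Beyond the Barrier

We now show that the dependence on $n/d$ is tight, and that late interaction avoids it.

### 4.1 A matching upper bound

**Theorem 4.1.** *Suppose the index has separation $\gamma$, and each coordinate is nonzero for at most $b$ documents. For every $\varepsilon\in(0,1)$, a softmax learner outputs a query encoder with recall at least $1-\varepsilon$ on every planar task. Its cost and running time are $(nP/(\gamma\varepsilon))^{O(b)}$.*

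The idea is that each coordinate of $x_{p(q)}$ has at most $2b$ jumps as a function of the hidden angle. Such a function cannot hide from polynomials of degree $b+1$. Appendix B.4 gives the algorithm and proof.

**Corollary 4.2.** *Let $P\to\infty$, with $2\le d\le n\le P^{O(1)}$. Consider the least cost, over all indices of dimension $d$, of a softmax learner with expected recall at least $1/2$ on every planar task.*

1. *This cost is polynomial in $P$ if and only if $n/d=O(1)$.*
2. *If $n/d\to\infty$ and $n/d\le P^{0.99}$, it equals $P^{\Theta(n/d)}$.*

*Proof.* Split the documents into $\lfloor d/2\rfloor$ blocks of size at most $b=\lceil n/\lfloor d/2\rfloor\rceil=O(n/d)$. Give each block its own pair of coordinates, and space its documents equally on the unit circle there. This index has $\gamma\ge1/b$, so Theorem 4.1 gives cost $P^{O(n/d)}$.

When $n\ge8d$, Theorem 3.3 with $s=\lfloor n/(8d)\rfloor$ gives cost at least $B_s/(4d)$ on every index. The quantity $B_s$ increases with $s$ and is at least $(P/2s)^s$. So this cost is not polynomially bounded when $s$ is unbounded, and it is $P^{\Omega(n/d)}$ in the range of part 2. ∎

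### 4.2 Late interaction

Keep the index, and represent document $i$ by the two frozen vectors $(x_i,0)$ and $(0,1)$ in $\mathbb R^{d+1}$. The second vector is the same for all documents. Write $\bar q=q/\|q\|$, and encode a query by the $n$ vectors
$$E_a(q)=\bigl(x_a,\ 1-\gamma^2/4-\langle v_a,\bar q\rangle\bigr),\qquad a=1,\dots,n.$$
The trainable parameters are $v_a\in\mathbb R^P$, constrained by $\|v_a\|\le\gamma^2/5$. We use the MaxSim score of Khattab and Zaharia (2020): each query vector contributes its largest inner product with a vector of the document.

**Theorem 4.3.** *Take any index with separation $\gamma$, any layout with masses at most $1/3$, and any intent. Projected gradient descent on this model's population softmax loss, with suitable temperature and step size, has an averaged iterate with recall at least $1-\varepsilon$. The number of steps, the inverse temperature and the inverse gradient tolerance are all $\mathrm{poly}(n,P,1/\gamma,1/\varepsilon)$.*

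In particular, this holds for every task in Theorem 3.3.

*Proof.* The last coordinate of $E_a(q)$ lies strictly between $1-\gamma^2/2$ and $1$. Also, $\langle x_a,x_i\rangle$ equals $1$ for $a=i$ and is at most $1-\gamma^2/2$ otherwise. So the score of document $i$ is
$$1+\sum_{a\ne i}\bigl(1-\gamma^2/4-\langle v_a,\bar q\rangle\bigr)=\langle v_i,\bar q\rangle+(\text{a term independent of }i).$$
At inverse temperature $\beta$, the loss is therefore multiclass logistic regression. It is convex and $2\beta$-Lipschitz in $v$.

Consider the feasible point $v_i=\frac{\gamma^2}{10}W^\top z_i$, with $z_i$ from Lemma 3.2. The gold document always has the top score, so the loss never exceeds $\log n$.

Except with probability $n\delta+P\delta^2$, the angle $\theta_w$ is at least $\delta$ from every arc endpoint and $|\zeta_w|\ge\delta\|q\|$. (The ratio $|\zeta_w|^2/\|q\|^2$ has law $\mathrm{Beta}(1,P/2-1)$.) On this event the gold document $i$ has $\alpha_i\ge\delta$ and
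$$\Bigl\langle z_i,\frac{\zeta_w}{|\zeta_w|}\Bigr\rangle\ge\frac{\cos(\alpha_i-\delta)}{\cos\alpha_i}\ge\frac1{\cos\delta}\ge1+\frac{\delta^2}2,$$
while the same quantity is at most $1$ for all other documents. The expected loss at this point is thus at most
$$(n\delta+P\delta^2)\log n+n\,e^{-\beta\gamma^2\delta^3/20}.$$
This is at most $\varepsilon/4$ for suitable polynomial values of $1/\delta$ and $\beta$.

The feasible set has diameter at most $\sqrt n$. After $t$ steps with gradient errors of norm at most $\xi\le\beta$, the standard regret bound shows that the averaged iterate has excess loss $O(\beta\sqrt{n/t}+\xi\sqrt n)$. Polynomial $t$ and $1/\xi$ bring the loss down to $\varepsilon/2$. A retrieval error incurs loss at least $\log2>1/2$, so the recall is at least $1-\varepsilon$. ∎

The same convex objective describes a single-vector model with query embedding $\bar q$ and *trainable* document vectors $v_i\in\mathbb R^P$. So when $d\ge P$, unfreezing the index also removes the barrier.

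## 5 Conclusion

The dimension of a frozen index can limit learning even when it places no limit on retrieval. For planar tasks with Gaussian queries, the worst-case cost of softmax training is governed by $n/d$, the number of documents per dimension. No choice of document vectors avoids this cost, whereas late interaction with one shared document vector learns the hard tasks efficiently. Appendix A describes what these results do not cover.

## A Limitations

**Learners.** The lower bounds need approximate expectations of statistics that are affine in the gold vector. They do not cover sampled negatives, hinge losses, per-example gradient clipping, or exact access to individual examples. These can reveal nonlinear functions of $x_p$. The late-interaction model of Theorem 4.3 uses $n$ query vectors, far more than deployed systems do.

**Tasks.** Queries are Gaussian, and the hard layout (or, in Theorem 3.6, the noise) depends on the index. An index built for one particular task can make that task easy. We do not claim that this mechanism causes the benchmark gaps measured by Wikum et al., where small training sets may also matter.

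## B Omitted Proofs

### B.1 Sharpness of Theorem 3.1

We show that if $n\le2dm$, then for almost every $(x_1,\dots,x_n)\in\mathbb R^{nd}$, no layout with at least two arcs is $m$-flat. By comparison, Theorem 3.1 provides such a layout once $n\ge2dm+2$.

Fix a cyclic order on $n'\ge2$ documents. Let $\omega_l$ be the arc endpoints, viewed as distinct unit complex numbers, and let $J_l\in\mathbb R^d$ be the jumps of the step function. Integration by parts shows that flatness means $\sum_lJ_l\omega_l^j=0$ for all $|j|\le m$. The case $j=0$ holds automatically.

If $n'\le2m+1$, this Vandermonde system forces all jumps to vanish, so two of the points coincide. Otherwise, for fixed endpoints, it imposes $2dm$ independent real linear conditions on the points. Up to rotation, the endpoints have $n'-1<2dm$ degrees of freedom. The point sets that admit a solution therefore form a semialgebraic set of dimension less than $nd$. ∎

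### B.2 Proof of Lemma 3.5

Let $\lambda$ be the marginal law of the label. In $L^2(\lambda)$, choose an orthonormal basis $1,\chi_1,\dots,\chi_{d'}$ for the affine functions of $x_i$, where $d'\le d$. On the support of $\lambda$, write
$$\varphi(q,i)=\psi_0(q)+\sum_{\ell=1}^{d'}\psi_\ell(q)\chi_\ell(i).$$
Norms and inner products of functions of $q$ are taken in Gaussian $L^2$. Definition 2.1 gives $\sum_\ell\|\psi_\ell\|^2\le1$. Put $h_\ell(\zeta)=\mathbb E[\chi_\ell(p)\mid\zeta_w=\zeta]$. Then
$$\Delta_w(\varphi)=\sum_{\ell=1}^{d'}\bigl\langle\psi_\ell,h_\ell(\zeta_w)\bigr\rangle. \tag{4}$$

Fix $\ell\ge1$ and drop the subscript. The function $h$ has norm at most one and depends only on the angle. By flatness and centering, $\hat h(j)=0$ for all $|j|<2s$. The monomial $\zeta^a\bar\zeta^{a'}$ has angular frequency $a-a'$, and the radius and angle of $\zeta$ are independent. Hence $h$ is orthogonal to every polynomial of degree less than $2s$.

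Take two intents $w,w'$. After a rotation of $\zeta_{w'}$, the variables $\zeta_w$ and $\zeta_{w'}$ are standard planar Gaussians with cross-covariance $|w^*w'|\,I_2$. The Gaussian noise operator multiplies Hermite degree $j$ by the $j$th power of the correlation, so
$$\bigl|\langle h(\zeta_w),h(\zeta_{w'})\rangle\bigr|\le|w^*w'|^{2s}.$$
For fixed $w$ and uniform $w'$, the variable $|w^*w'|^2$ has law $\mathrm{Beta}(1,P/2-1)$. Its $s$th moment is $1/B_s$.

Let $c(w)=\langle\psi,h(\zeta_w)\rangle$. By Cauchy–Schwarz and the inequality $|c(w)c(w')|\le\frac12(c(w)^2+c(w')^2)$,
$$\mathbb E_wc^2=\bigl\langle\psi,\mathbb E_w[c(w)h(\zeta_w)]\bigr\rangle\le\|\psi\|\Bigl(\mathbb E_{w,w'}|c(w)c(w')|\,|w^*w'|^{2s}\Bigr)^{1/2}\le\|\psi\|\Bigl(\frac{\mathbb E_wc^2}{B_s}\Bigr)^{1/2}.$$
Thus $\mathbb E_wc^2\le\|\psi\|^2/B_s$. Applying Cauchy–Schwarz to (4) gives $\mathbb E_w\Delta_w(\varphi)^2\le d\sum_\ell\|\psi_\ell\|^2/B_s\le d/B_s$. ∎

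### B.3 Proof of Theorem 3.6

Let $e(\theta)\in\mathbb R^n$ be the indicator vector of the gold document. View each coordinate of the index as a vector in $\mathbb R^n$ and subtract its mean. Let $\Pi$ be the orthogonal projection onto the span of these $d$ vectors, so that $\Pi\mathbf1=0$.

For $j\ne0$, the vector $\hat e(j)$ is a uniformly random permutation of a fixed vector. Its entries sum to zero and have modulus at most $1/n$. By symmetry,
$$\mathbb E\bigl[\hat e(j)\hat e(j)^*\bigr]=\frac{\|\hat e(j)\|_2^2}{n-1}\Bigl(I-\frac{\mathbf1\mathbf1^\top}n\Bigr).$$
Hence $\mathbb E\|\Pi\hat e(j)\|_2^2\le d/(n(n-1))$, and so $\mathbb E\|\Pi\hat e(j)\|_1\le\sqrt{d/(n-1)}$. Define
$$y(\theta)=\sum_{1\le|j|<2s}\Pi\hat e(j)\,e^{-\mathrm ij\theta},\qquad \nu_i=\sum_{1\le|j|<2s}\bigl|(\Pi\hat e(j))_i\bigr|.$$
We have $\mathbb E\|\nu\|_1\le4s\sqrt{d/(n-1)}\le\eta/10$. By Markov's inequality, $\|\nu\|_1\le\eta$ with probability at least $0.9$. Assume that this holds.

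The vector $y(\theta)$ is real, its entries sum to zero, and $|y_i(\theta)|\le\nu_i$. Therefore
$$\frac{e(\theta)+\nu-y(\theta)}{1+\|\nu\|_1}$$
is a probability vector. It gives the gold document probability at least $1/(1+\eta)\ge1-\eta$. Use it as the law of the label at angle $\theta$.

For $1\le|j|<2s$, its $j$th Fourier coefficient is a multiple of $(I-\Pi)\hat e(j)$. This vector is orthogonal to $\mathbf1$ and to the centered coordinates of the index, and hence to the coordinates themselves. So $\mathbb E[x_p\mid\theta]$ is $(2s-1)$-flat, and Lemma 3.4 applies with $r=n$. ∎

### B.4 Proof of Theorem 4.1

We find the relevant directions from a low-degree gradient covariance matrix, in the manner of Diakonikolas et al. (2021). The work lies in showing that degree $b+1$ suffices.

Let $U$ be a plane containing the rows of $W$. Write $F(q)=x_{p(q)}$, with coordinates $g_1,\dots,g_d$. Each document wins on a convex cone of $U$, and thus on at most one arc. So each $g_\ell$ is a step function of the angle in $U$, with at most $2b$ jumps and $|g_\ell|\le1$.

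Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^P$. Define
$$c_{\ell\alpha}=\mathbb E\bigl[g_\ell(q)\,(qH_\alpha(q)-\nabla H_\alpha(q))\bigr],\qquad M=\sum_{\ell\le d}\ \sum_{|\alpha|\le b}c_{\ell\alpha}c_{\ell\alpha}^\top .$$
Entry $a$ of $c_{\ell\alpha}$ is $\sqrt{\alpha_a+1}$ times the mean of the softmax query $H_{\alpha+e_a}(q)\,x_{i,\ell}$. So $M$ can be estimated to operator norm $\xi$ at cost $\mathrm{poly}(n,P^b,1/\xi)$. Gaussian integration by parts along directions orthogonal to $U$ shows that each $c_{\ell\alpha}$ lies in $U$.

**Lemma B.1.** *For each $\delta\in(0,1)$ there is $\kappa=(\delta/n)^{O(b)}$ with the following property. If $u,v$ is an orthonormal basis of $U$ and $v^\top Mv\le\kappa^2$, then $\mathbb E\|F-F'\|\le\delta$ for some function $F'$ of $\operatorname{sign}\langle u,q\rangle$.*

*Proof.* Fix a coordinate $g=g_\ell$. Put $y=\langle v,q\rangle$ and $\zeta=\langle u,q\rangle+\mathrm iy=\rho e^{\mathrm i\theta}$. The moments $\mu_j=\mathbb E\rho^j$ satisfy $\mu_{j+1}=(j+1)\mu_{j-1}$ and $\mu_{j-1}\ge1$ for all $j\ge0$. Substituting $y=\rho(e^{\mathrm i\theta}-e^{-\mathrm i\theta})/(2\mathrm i)$ and $\partial_y\zeta^j=\mathrm ij\zeta^{j-1}$ gives
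$$\mathbb E\bigl[g\,(y\zeta^j-\partial_y\zeta^j)\bigr]=\frac{\mu_{j-1}}{2\mathrm i}\Bigl((j+1)\hat g(j+1)+(j-1)\hat g(j-1)\Bigr). \tag{5}$$
For $0\le j\le b$, expand $\zeta^j$ in Hermite polynomials. By Cauchy–Schwarz, the left side of (5) has modulus at most $\kappa\|\zeta^j\|=\kappa\sqrt{2^jj!}$. The bracket on the right therefore has modulus at most $\kappa'=2\kappa(2b)^b$.

Let $S=\operatorname{sign}(\cos\theta)$, so that $\hat S(0)=0$ and $\hat S(1)=2/\pi$. Define
$$h=g-\hat g(0)-\tfrac\pi2\operatorname{Re}\hat g(1)\,S.$$
The subtracted terms do not depend on $y$, so they contribute nothing to the left side of (5). Thus the bracket formed from $h$ obeys the same bound.

Now $\hat h(0)=0$ and $\hat h(1)$ is purely imaginary. The case $j=0$ gives $2|\hat h(1)|\le\kappa'$. Induction gives $|j\hat h(j)|\le j\kappa'$ for $1\le j\le b+1$. Hence $|\hat h(j)|\le\kappa'$ for all $|j|\le m$, where $m=b+1$.

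The step function $h$ satisfies $|h|\le4$ and has at most $2m$ jumps. Counting zero as positive, it changes sign at an even number of points $\theta_l$, at most $2m$. Let
$$Q(\theta)=\pm\prod_l\sin\frac{\theta-\theta_l}2,$$
with the sign chosen so that $hQ\ge0$. This is a trigonometric polynomial of degree at most $m$, and $|Q|\le1$. By Parseval's identity, $\mathbb E|h||Q|=\mathbb E[hQ]\le2m\kappa'$.

For $t\in(0,1)$, the angle is within $t$ of some $\theta_l$ with probability at most $mt$. Elsewhere $|Q|\ge(t/\pi)^{2m}$. Therefore
$$\mathbb E|h|\le4mt+2m\kappa'(\pi/t)^{2m}.$$
Taking $t=\delta/(8md)$ and a small enough $\kappa=(\delta/n)^{O(b)}$ makes this at most $\delta/d$. Summing over the $d$ coordinates proves the lemma. ∎

**Algorithm.** Set $\delta=c\gamma\varepsilon$ for a small absolute constant $c$, and take $\kappa$ from Lemma B.1.

1. Compute a symmetric matrix $\widehat M$ with $\|\widehat M-M\|\le\xi$, where $\xi=\kappa^2\delta/n$.
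2. Let $\widehat U$ be the span of its top two eigenvectors. Divide $\widehat U$ into $\lceil n/\delta\rceil$ equal sectors.
3. For each sector, estimate to within $\delta$ the mean of $F$ given that $q$ projects into it. This uses the softmax queries $\mathbf1\{q\text{ projects into the sector}\}\,x_{i,\ell}$.
4. Let $E(q)$ be the estimate for the sector of $q$.

The cost and running time are $(nP/(\gamma\varepsilon))^{O(b)}$.

**Analysis.** Let $U_0\subseteq U$ be spanned by the eigenvectors of $M$ with eigenvalue greater than $\kappa^2$. Since $M$ is positive semidefinite of rank at most two, Weyl's inequality shows that $\widehat M$ has norm at most $\xi$ on $\widehat U^\perp$. Let $\Pi$ project onto $\widehat U^\perp$. A unit eigenvector $u\in U_0$ satisfies
$$\kappa^2\|\Pi u\|\le\|\Pi Mu\|\le\|\Pi\widehat Mu\|+\xi\le2\xi.$$
So every unit vector of $U_0$ is within $O(\delta/n)$ of $\widehat U$.

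We claim that $F$ is within $3\delta$ in $L^1$ of a function $F'$ whose values have norm $O(1)$ and are determined by the signs of at most $n$ linear forms from $U_0$. There are three cases.

- If $\dim U_0=2$, take $F'=F$, with the forms that vanish on the boundary rays.
- If $\dim U_0=1$, apply Lemma B.1. Each value of $F'$ is taken with probability at least $1/2$, so its norm is at most $3$.
- If $\dim U_0=0$, apply Lemma B.1 to both orderings of an orthonormal basis of $U$. This gives independent approximations $F_1,F_2$. By Jensen's inequality, $\mathbb E\|F_1-\mathbb EF_2\|\le\mathbb E\|F_1-F_2\|\le2\delta$. Take the constant $F'=\mathbb EF_2$.

Replace each form by its projection onto $\widehat U$, assigning the value zero to any new sign pattern. Each sign changes with probability $O(\delta/n)$, so $F'$ changes by $O(\delta)$ in $L^1$. The new function depends only on the angle in $\widehat U$ and has at most $2n$ jumps. It is therefore constant on all but $2n$ sectors, and those have total probability at most $2\delta$.

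Thus $F$ is within $O(\delta)$ in $L^1$ of a function that is constant on each sector. Conditional expectation contracts $L^1$, so $F$ is also within $O(\delta)$ of its sector means. This gives $\mathbb E\|E(q)-F(q)\|=O(\delta)$.

Whenever $\|E(q)-x_{p(q)}\|<\gamma/2$, the gold vector is the index vector nearest to $E(q)$. All index vectors have unit length, so it also has the largest score. By Markov's inequality, retrieval fails with probability $O(\delta/\gamma)\le\varepsilon$. ∎
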